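# Parameterized Complexity of CTL under Treedepth: A Finite-Union Extension of Rabin's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that satisfiability for computation tree logic CTL, with all its operators, is fixed-parameter tractable in the treedepth of the formula, where conjunctions and disjunctions have unbounded fan-in. The same holds for LTL. Earlier tractability results for pathwidth and temporal depth were confined to the next operator. For CTL the dependence on treedepth cannot be elementary, and treedepth is the most general tractable graph parameter with three standard closure properties. For CTL\*, satisfiability is decidable in linear time for each fixed treedepth, but no single algorithm runs in polynomial time for every fixed treedepth. These lower bounds are unconditional. Our main tool extends Rabin's theorem: on regular trees, being a finite union of sets with a given MSO property is again an MSO property, effectively.

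## 1 Introduction

Since the work of Pnueli [22] and of Clarke and Emerson [6], temporal logics have been the standard languages for specifying reactive systems. The first question about a specification is whether any system satisfies it. For CTL this question is EXPTIME-complete, already at temporal depth two [15]. Large specifications, however, are usually assembled from small, loosely coupled parts, and one would like an algorithm that exploits this.

Parameterized complexity makes the wish precise. Lück, Meier and Schindler [17] view a formula as a graph and use its pathwidth plus its temporal depth as the parameter. They obtain fixed-parameter tractability for the fragment with AX alone, and W[1]-hardness as soon as AG, AU, or both AX and AF are present. Later work on CTL, LTL and CTL\* [16,18] also found tractable operator fragments only within the next operator; see the recent survey [3]. These fragments can express neither safety nor liveness.

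In this paper we show that *treedepth* makes all of CTL tractable. It is a stronger restriction than the one in [17], since it bounds both pathwidth and temporal depth. It places no bound on the number of propositions, and it covers hierarchical specifications with arbitrarily many components on each of boundedly many levels. The table summarizes the results.

| Logic | Pathwidth + temporal depth [16,17] | Treedepth (Theorem 1) |
|---|---|---|
| CTL with AX only | FPT | FPT |
| LTL | W[1]-hard | FPT |
| CTL | W[1]-hard | FPT, necessarily non-elementary in the parameter |
| CTL\* | W[1]-hard | linear time for each fixed value, but not in XP |

The algorithm deletes surplus copies of identical components. The difficulty is to know how many copies are surplus. For this we must decide whether a nested pattern of components becomes satisfiable for *some finite* number of copies. We do so with a new closure property of monadic second-order logic (MSO) on the infinite binary tree. Its proof combines positional strategies in Rabin games with the dual Ramsey theorem. The CTL\* result shows why this step is needed: there a sufficient number of copies also exists, but it cannot be computed.

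*Related work.* Praveen [23] began the study of treewidth in modal satisfiability. Pruning trees of bounded height is a standard technique [11], as is well-quasi-ordering them [7]. Computing a threshold by testing unbounded patterns follows an idea of Valk and Jantzen [26]. Letting one component imitate another is familiar from parameterized verification [9].

Closest to our main tool are the population games of Bertrand et al. [2]. From them we take the idea of replacing realizability with finitely many tokens by a regular condition that is correct on periodic plays. In the related explorability games [13] *some* token has to accept, whereas here *every* token has to satisfy a parity condition.

A similar dividing line occurs in first-order branching-time logic. There the one-variable fragment of CTL\* is undecidable, while quantifying only over state formulas yields decidable fragments [14]. Lemma 11 adapts a coding of numbers by Achilleos, Lampis and Mitsou [1]. Lemma 13 encodes an exponential-time relative of the parameterized halting problem studied by Chen and Flum [5].

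## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and put $\max\emptyset=0$.

### 2.1 Complexity Theory

A problem with parameter $k$ and input size $n$ is in FPT if one algorithm solves it in time $f(k)\cdot n^{O(1)}$. It is in XP if one algorithm solves it in time $n^{f(k)}+f(k)$. In both cases $f$ is computable [10]. Linear time refers to the RAM model.

Our alternating Turing machines have one tape with cells $1,2,\dots$. An *accepting tree* is a finite tree of configurations, rooted at the initial one. In it an existential configuration has a child for one of its transitions, and a universal configuration has a child for each of them. So the leaves are universal configurations without transitions. The machine *accepts within $n$ cells* if some accepting tree uses only the first $n$ cells.

**Fact A** ([4]). Alternating polynomial space equals EXPTIME. For every deterministic machine $D$ there is an alternating machine with the same language that accepts $y$ within $O(|y|+\log t)$ cells whenever $D$ accepts $y$ in $t$ steps.

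The second machine guesses $t$ in binary and verifies the computation table of $D$ one entry at a time.

### 2.2 Treedepth

An *elimination forest* of a graph is a rooted forest on its vertices such that every edge of the graph joins a vertex to one of its ancestors. Its *height* is the largest number of vertices on a path from a root. The *treedepth* of the graph is the least height of an elimination forest.

We use the following basic facts [21]. A graph of treedepth $k$ has pathwidth less than $k$ and no path on $2^k$ vertices. Depth-first search therefore finds an elimination forest of height less than $2^k$ in linear time. It also shows that a class of unbounded treedepth contains arbitrarily long paths. Deleting a vertex lowers the treedepth by at most one. Replacing every vertex by $c$ mutually adjacent twins multiplies it by at most $c$.

Call a graph parameter *robust* if, whenever it is bounded on a class, it stays bounded after one application of any of these operations:

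1. taking subgraphs;
2. adding one vertex adjacent to all others;
3. replacing every vertex by two adjacent twins.

Treewidth, pathwidth and treedepth are robust.

### 2.3 Logic

We use the usual semantics of CTL and CTL\* on Kripke structures with a total successor relation, and of LTL on infinite words. A satisfiable CTL formula has a finite model [8].

MSO is always interpreted on the tree $\mathbb T=\{0,1\}^*$ with its two successor relations. Capital letters denote tuples of subsets of $\mathbb T$, which we identify with labellings of $\mathbb T$ by bit vectors. Unions of tuples are taken componentwise. A labelling is *regular* if a finite deterministic automaton with output computes the label of $u$ from the word $u$. A branch is regular exactly if its sequence of directions is ultimately periodic.

A *tree automaton* consists of a finite set $Q$ of states, a set $I\subseteq Q$, relations $\Delta_0,\Delta_1\subseteq Q^2$, and a priority and a bit vector for each state. A *run* is a map $\rho\colon\mathbb T\to Q$ with $\rho(\varepsilon)\in I$ and $(\rho(u),\rho(ud))\in\Delta_d$ for all $u,d$, such that every branch satisfies the *parity condition*: the largest priority seen infinitely often is even. A run *carries* the labelling given by the bit vectors of its states. This is the usual nondeterministic parity automaton, with its transitions taken as states.

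**Fact B** (Rabin [24], see [25]). Truth of MSO sentences is decidable. From an MSO formula one can compute a tree automaton whose runs carry exactly the tuples satisfying it. If a regular $Z$ satisfies $\exists X\,\alpha(Z,X)$, then there is a regular witness $X$.

**Fact C** (see [27]). Consider a game on a finite graph in which Eve has to satisfy a finite conjunction of parity conditions. Either Eve has a winning strategy, or her opponent Adam has a *positional* one, whose moves depend only on the current position.

### 2.4 Combinatorics

A surjection $f\colon[n]\to[j]$ is *rigid* if $f(i)\le1+\max_{i'<i}f(i')$ for all $i$. In other words, the values first occur in increasing order. Let $\mathrm{RS}(n,j)$ be the set of these maps. Compositions of rigid surjections are rigid.

**Fact D** (Graham and Rothschild [12]). For all $m,c$ there is an $n\ge m$ with the following property. For every $c$-colouring of $\bigcup_{j\le m}\mathrm{RS}(n,j)$ there is a $g\in\mathrm{RS}(n,m)$ such that, for $f\in\mathrm{RS}(m,j)$, the colour of $f\circ g$ depends only on $j$.

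The usual statement concerns a single $j$. Applying it $m$ times gives this form.

**Fact E** ([19,20]). The *better-quasi-orders* include all finite quasi-orders. They are closed under finite products, under forming finite sequences with the subsequence embedding order, and under forming subsets with $A\le B$ iff every element of $B$ lies above an element of $A$. If $F$ maps a quasi-order into a better-quasi-order and $F(x)\le F(y)$ implies $x\le y$, then the domain is a better-quasi-order. In a better-quasi-order, every upward closed set is the upward closure of a finite set.

## 3 Parameterized Complexity of CTL-SAT

A formula $\varphi$ is given as a directed acyclic graph of *gates* with one output gate. Each gate is a proposition, a Boolean connective or an operator of the logic, and has edges to its arguments. Every proposition has exactly one gate. Other subformulas may or may not be shared. The size $|\varphi|$ counts gates and edges, and the *treedepth of $\varphi$* is that of the underlying undirected graph.

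Conjunctions and disjunctions may have any finite number of arguments, as in the incidence graph of a CNF. The empty ones are the constants. This differs from [17], and the difference is necessary: with binary connectives, bounded treedepth would bound the size of the formula. The symbols $\to$ and $\leftrightarrow$ are abbreviations.

For example, the treedepth of

$$\mathsf{AG}\Big(\mathit{busy}\leftrightarrow\bigvee_{i\in I}\bigvee_{j\in J_i}g_{ij}\Big)\wedge\bigwedge_{i\in I}\bigwedge_{j\in J_i}\mathsf{AG}\big(r_{ij}\to\mathsf A[r_{ij}\,\mathsf U\,(g_{ij}\wedge \mathit{on}_i)]\big)$$

is bounded independently of the index sets. The sizes of such index sets can affect satisfiability. The formula

$$\mathsf{AG}\bigvee_{i\le n}p_i\ \wedge\ \bigwedge_{i\le n}\mathsf{AG}(p_i\to\mathsf{AX}\neg p_i)$$

is satisfiable exactly for $n\ge2$. With $\mathsf{AX}\,\mathsf{AG}\neg p_i$ in place of $\mathsf{AX}\neg p_i$ it is satisfiable for no finite $n$, although infinitely many indices would suffice.

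The next theorem collects our results.

**Theorem 1.** *Let formulas be represented as above, and let $k$ denote their treedepth.*

1. *CTL-SAT and LTL-SAT can be decided in time $f(k)\cdot|\varphi|$ for a computable $f$.*
2. *Let $\kappa$ be a robust graph parameter. CTL-SAT is solvable in polynomial time on every class of bounded $\kappa$ if and only if every graph class of bounded $\kappa$ has bounded treedepth.*
3. *CTL-SAT cannot be decided in time $f(k)\cdot|\varphi|^{O(1)}$ for an elementary $f$.*
4. *For every fixed $k$, some algorithm decides CTL\*-SAT in linear time on formulas of treedepth at most $k$. No single algorithm for CTL\*-SAT runs in polynomial time for every fixed $k$. In particular, the problem is not in XP.*

*Proof.* Item 1 is Corollary 8. Items 2 and 3 are Lemmas 10 and 11. Item 4 consists of Lemmas 12 and 13. ∎

### An Extended Version of Rabin's Theorem

For an MSO formula $\alpha(Z,Y)$ and $n\ge1$ put

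$$\alpha^{[n]}(Z,Y):=\exists Y^1\cdots\exists Y^n\Big(\bigwedge_{i\le n}\alpha(Z,Y^i)\ \wedge\ Y=Y^1\cup\dots\cup Y^n\Big).$$

Rabin's theorem handles each $n$ separately. We need the disjunction over all $n$.

**Theorem 2.** *From an MSO formula $\alpha(Z,Y)$ one can compute an MSO formula $\alpha^\cup(Z,Y)$ such that a regular tuple $(Z,Y)$ satisfies $\alpha^\cup$ if and only if it satisfies $\alpha^{[n]}$ for some $n$.*

Regularity cannot be dropped. A set is a finite union of antichains iff its chains have bounded size. Some sets have unbounded chains but no infinite chain, and by pumping no such set is regular. By Fact B, the finite unions of antichains are therefore not MSO-definable among all sets.

For the proof, fix a tree automaton for $\alpha$. A *list* is a nonempty sequence $\ell=(\ell(1),\dots,\ell(|\ell|))$ of distinct states. Let $\operatorname{ord}(q_1,\dots,q_n)$ be the list obtained by keeping only the first occurrence of each state. The $n$-tuples with list $\ell$ are exactly the tuples $\ell\circ f$ with $f\in\mathrm{RS}(n,|\ell|)$.

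We describe a finite sequence of runs by its list at each node, and begin with a single branch. A *trace* is a sequence $(\ell_t,d_t)_{t\in\mathbb N}$ of lists and directions. Let $J\subseteq\mathbb N$ be an interval.

- A *thread on $J$* is a map $p$ on $J$ with $p(t)\in[|\ell_t|]$ and $\big(\ell_t(p(t)),\ell_{t+1}(p(t+1))\big)\in\Delta_{d_t}$ whenever $t,t+1\in J$. If $J$ is infinite, the states $\ell_t(p(t))$ must also satisfy the parity condition.
- A *realization of $J$* is a finite sequence $p_1,\dots,p_n$ of threads on $J$ such that, for every $t\in J$, the map $i\mapsto p_i(t)$ belongs to $\mathrm{RS}(n,|\ell_t|)$.

The trace is *realizable* if $\mathbb N$ has a realization. A realization remains one if we append a copy of one of its threads, or delete a thread equal to an earlier one.

**Lemma 3.** *One can compute an MSO definition of a set $W$ of traces such that an ultimately periodic trace lies in $W$ if and only if it is realizable.*

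*Proof.* Let $W$ consist of the traces with the following two properties.

- (a) Every interval $\{t,t+1\}$ has a realization.
- (b) Let $h\colon\mathbb N\to\{0,\dots,|Q|\}$ be any map with $h(t)<|\ell_t|$ infinitely often. Then some thread $p$ on an infinite interval satisfies $p(t)\le h(t)+1$ throughout, with equality infinitely often.

Property (a) is a computable condition on each triple $(\ell_t,d_t,\ell_{t+1})$, since $|Q|^2$ threads suffice. Property (b) quantifies only over maps with bounded range. So both are expressible in MSO.

Suppose $p_1,\dots,p_n$ realize the trace. Then (a) holds by restriction. Given $h$ as in (b), some $p_i$ exceeds $h$ infinitely often, because $\max_ip_i(t)=|\ell_t|$. Take the least such $i$. From some time on all earlier threads are at most $h$, and then rigidity gives $p_i\le h+1$. This proves (b).

Conversely, let the trace lie in $W$ and have period $b$ from time $a$ on.

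*Realizing $[a,\infty)$.* Consider the finite sequences $p_1,\dots,p_n$ of threads on $[a,\infty)$ such that $p_i\le1+\max_{i'<i}p_{i'}$ for all $i$, and such that $h:=\max_ip_i$ has period $b$. The empty sequence qualifies. Choose one that maximizes $\sum_{a\le t<a+b}h(t)$. We claim that $h(t)=|\ell_t|$ for all $t\ge a$, so that it is a realization.

Otherwise $h(t)<|\ell_t|$ infinitely often, and (b) provides a thread $p$. Choose times $a\le s<s'$ in its domain such that:

- $s\equiv s'\equiv a\pmod b$ and $p(s)=p(s')$;
- the largest priority of $p$ on $[s,s')$ is even;
- $p(t)=h(t)+1$ for some $t\in[s,s')$.

This is possible by taking $s$ late enough and $s'$ far enough from $s$. Write $s'-s=rb$, and for $0\le j<r$ and $t\ge a$ put

$$p^j(t):=p\big(s+((t-a+jb)\bmod rb)\big).$$

The argument of $p$ is congruent to $t$ modulo $b$. Hence each $p^j$ is a thread on $[a,\infty)$ with $p^j\le h+1$. Since $p^j(t+b)=p^{(j+1)\bmod r}(t)$, the maximum of these threads has period $b$, and it exceeds $h$ somewhere. Appending them contradicts the choice of the sequence.

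*Extending to the left.* By (a), it remains to combine a realization $p_1,\dots,p_n$ of $\{t,t+1\}$ with a realization $p'_1,\dots,p'_{n'}$ of $[t+1,\infty)$. The maps $f(i):=p_i(t+1)$ and $f'(i):=p'_i(t+1)$ are rigid surjections onto the same set. We build a sequence of pairs $(i,i')$ with $f(i)=f'(i')$ whose projections are rigid surjections onto $[n]$ and $[n']$.

Suppose the pairs so far use exactly the indices $[i]$ and $[i']$, where initially $i=i'=0$. Then $f([i])=f'([i'])=[j]$ for some $j$. If $i<n$ and $f(i+1)\le j$, pair $i+1$ with an index in $[i']$ of the same value. Proceed symmetrically if $i'<n'$ and $f'(i'+1)\le j$. If neither case applies and some index is unused, then $j<|\ell_{t+1}|$. So both sides have unused indices and $f(i+1)=f'(i'+1)=j+1$. Pair these two.

Finally, concatenate the two threads of each pair. As compositions of rigid surjections are rigid, the result realizes $[t,\infty)$. ∎

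The next lemma passes from single branches to the whole tree, and it is the reason for using lists instead of sets of states. Imagine that each token guesses the next direction, that both guesses must always be present, and that every token must be right infinitely often. Two tokens suffice on any one branch. No number suffices on the tree, because one branch always contradicts the first token. Lists make this branch visible.

**Lemma 4.** *Let $(\ell_u)_{u\in\mathbb T}$ be a regular labelling by lists, where $\ell_\varepsilon$ consists of initial states. Suppose that the trace along every ultimately periodic branch is realizable. Then there are finitely many runs $\rho_1,\dots,\rho_n$ with $\operatorname{ord}(\rho_1(u),\dots,\rho_n(u))=\ell_u$ for all $u$.*

*Proof.* Let the labelling be computed by an automaton with state set $V$, initial state $v_0$, transitions $v\mapsto v\cdot d$ and outputs $\ell_v$. Each map $\sigma\colon V\to\{0,1\}$ defines an ultimately periodic branch, which takes direction $\sigma(v)$ whenever the automaton is in $v$. Fix a realization for each of these finitely many branches. By repeating threads we may assume that all have the same length $m\ge|Q|$. Choose $n$ by Fact D for $m$ and $2^{|V|}$ colours.

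Consider the following game with $n$ tokens. Adam's positions are the pairs $(v,f)$ with $f\in\mathrm{RS}(n,|\ell_v|)$. In such a position token $i$ is in state $\ell_v(f(i))$. Eve chooses a first position $(v_0,f)$. At $(v,f)$ Adam chooses a direction $d$. Eve then chooses a position $(v\cdot d,f')$ so that every token moves along $\Delta_d$, and loses if she cannot. She wins an infinite play if every token satisfies the parity condition.

Suppose Eve has no winning strategy. By Fact C, Adam has a positional winning strategy $\tau$. Colour each $f\in\mathrm{RS}(n,j)$ by the set

$$\{v\in V:\ |\ell_v|=j\text{ and }\tau(v,f)=1\}.$$

Fact D gives $g\in\mathrm{RS}(n,m)$ and a map $\sigma\colon V\to\{0,1\}$ with

$$\tau(v,f\circ g)=\sigma(v)\qquad\text{for all }v\in V\text{ and }f\in\mathrm{RS}(m,|\ell_v|).$$

Let $p_1,\dots,p_m$ be the realization fixed for $\sigma$, and put $f_t(i):=p_i(t)$. Let Eve play $f_t\circ g$ in round $t$. By induction on $t$, Adam's answers follow the branch of $\sigma$ and Eve's moves are legal. Token $i$ follows the thread $p_{g(i)}$, so Eve wins this play. This contradicts the choice of $\tau$.

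Hence Eve has a winning strategy. Let $\rho_i(u)$ be the state of token $i$ under this strategy after Adam has played the directions $u$. These are the required runs. ∎

*Proof of Theorem 2.* Let $\alpha^\cup(Z,Y)$ state that there is a labelling $(\ell_u)$ by lists such that:

1. $\ell_\varepsilon$ consists of initial states;
2. at every node $u$, all states of $\ell_u$ have the $Z$-bits of $u$, and the componentwise disjunction of their $Y$-bits gives the $Y$-bits of $u$;
3. the trace along every branch lies in $W$.

Let $(Z,Y)$ be regular. If it satisfies $\alpha^\cup$, choose a regular witness by Fact B. Its traces along ultimately periodic branches are ultimately periodic, hence realizable by Lemma 3. Lemma 4 gives runs $\rho_1,\dots,\rho_n$. By condition 2, the tuples they carry witness $\alpha^{[n]}(Z,Y)$.

Conversely, suppose $\alpha^{[n]}(Z,Y)$ holds. By Fact B it is witnessed by regular runs $\rho_1,\dots,\rho_n$. The labelling $\ell_u:=\operatorname{ord}(\rho_1(u),\dots,\rho_n(u))$ is regular and satisfies conditions 1 and 2. If condition 3 failed, Fact B would give a regular branch on which it fails. The trace along that branch is ultimately periodic and is realized by the runs, contradicting Lemma 3. ∎

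Theorem 2 can be nested. Call a sequence $(\alpha_n)_{n\ge1}$ of MSO formulas *increasing* if each $\alpha_n$ implies $\alpha_{n+1}$. Call an MSO formula $\beta$ a *limit* of it if a regular tuple satisfies $\beta$ exactly when it satisfies some $\alpha_n$.

**Lemma 5.** *Let $(\alpha_n)$ and $(\alpha'_n)$ be increasing, with limits $\beta$ and $\beta'$. Then $(\alpha_n\wedge\alpha'_n)$, $(\exists X\,\alpha_n)$ and $(\alpha_n^{[n]})$ are increasing, with limits $\beta\wedge\beta'$, $\exists X\,\beta$ and $\beta^\cup$.*

*Proof.* All three sequences are increasing; for the third, repeat a witness. For conjunction, take the larger of two indices. For projection, take a regular witness in each direction.

For the third sequence let $(Z,Y)$ be regular. If $\alpha_n^{[n]}$ holds, it has regular witnesses. These satisfy $\beta$, so $\beta^{[n]}$ holds, and then $\beta^\cup$ holds by Theorem 2. If $\beta^\cup$ holds, then some $\beta^{[r]}$ holds with regular witnesses $Y^1,\dots,Y^r$. Each $(Z,Y^i)$ satisfies some $\alpha_{n_i}$. So $\alpha_n^{[n]}$ holds for $n=\max(r,n_1,\dots,n_r)$. ∎

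### Tractability of CTL-SAT

Fix a height $H$ and a finite set of labels. Consider a graph with labelled vertices and labelled directed edges, together with an elimination forest of height at most $H$. Put a new root at depth $0$ above the forest. Colour every other vertex by its label and by the following data for each edge between it and an ancestor: the depth of the ancestor, and the direction and label of the edge.

We call the resulting coloured tree a *shape*. It determines the graph and uses colours from a fixed finite set. Deleting or duplicating the subtree of a non-root vertex turns a shape into a shape.

For coloured trees, write $S\preceq T$ if there is a *fold* $\pi\colon T\to S$. This is a colour-preserving map that sends the root to the root, and the children of each vertex $w$ *onto* the children of $\pi(w)$. A fold preserves depths. It maps the ancestors of $w$ bijectively to those of $\pi(w)$, and the descendants of $w$ onto those of $\pi(w)$. So for the graphs described by two shapes we have:

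$$\text{for each edge label }\lambda,\ \pi\text{ maps the }\lambda\text{-successors of }w\text{ onto those of }\pi(w).\tag{$*$}$$

For $\theta\ge1$, the *truncation* $T|_\theta$ is defined recursively. Truncate the subtrees of the children of the root, and then reduce every isomorphism class with more than $\theta$ members to $\theta$ members. By induction $T|_\theta\preceq T$. For fixed $H$, labels and $\theta$ there are finitely many truncated shapes. They can be listed, and $T|_\theta$ can be computed bottom-up in linear time.

**Lemma 6.** *For fixed height and labels, let $\mathcal U$ be a $\preceq$-upward closed set of shapes. Then there is a $\theta$ such that $T\in\mathcal U\iff T|_\theta\in\mathcal U$ for all shapes $T$.*

*Proof.* Call the subtrees of the children of the root the *parts* of a tree. We have $S\preceq T$ whenever:

- the root colours agree;
- the parts of $S$ can be matched injectively to parts of $T$ lying above them; and
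- every part of $T$ lies above some part of $S$.

Fact E and induction on the height show that $\preceq$ is a better-quasi-order on finitely coloured trees of bounded height. So $\mathcal U$ is the upward closure of finitely many shapes. Let $\theta$ bound their sizes.

Since $T|_\theta\preceq T$, it suffices to prove that $S\preceq T$ and $|S|\le\theta$ imply $S\preceq T|_\theta$. Use induction on the height and fix a fold $T\to S$. Group the parts of $T$ by their truncation. A group of $s$ parts is mapped onto at most $\min(s,\theta)$ parts of $S$. By induction, each of these lies below the common truncation of the group. The $\min(s,\theta)$ copies that remain in $T|_\theta$ can therefore be folded onto the same parts of $S$. ∎

The lemma does not say how to find $\theta$. We now show how to compute it for a class of problems that includes CTL-SAT.

A *union system* consists of finitely many variables, ranging over subsets of $\mathbb T$, and finitely many constraints

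$$\alpha\Big(\bigcup\mathcal X_1,\dots,\bigcup\mathcal X_r\Big).$$

Here $\alpha$ is an MSO formula, and each $\mathcal X_j$ is a set of variables of arbitrary size, possibly empty. The *incidence graph* has a vertex for every variable and every constraint, the latter labelled by its formula. An edge labelled $j$ leads from a constraint to each member of its set $\mathcal X_j$.

**Theorem 7.** *Solvability of a union system of size $N$ can be decided in time $f(k,s)\cdot N$. Here $k$ is the treedepth of its incidence graph, $s$ bounds the lengths of its MSO formulas, and $f$ is computable.*

*Proof.* Compute an elimination forest of height $H<2^k$. In this proof all shapes are shapes of union systems, for this height and for formulas of length at most $s$. This class is closed under deleting and duplicating subtrees.

Suppose $S\preceq T$ via $\pi$, and $S$ is solvable. Give each variable $x$ of $T$ the value of $\pi(x)$. By $(*)$, every constraint of $T$ receives the same arguments as its image. So $T$ is solvable.

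Call $\theta$ *safe* if $T|_\theta$ is solvable for every solvable $T$. Lemma 6, applied to the upward closure of the solvable shapes, shows that a safe $\theta$ exists. Given one, we truncate the input and decide the resulting system of bounded size by Fact B. It therefore suffices to decide whether a given $\theta$ is safe. We can then try $\theta=1,2,\dots$, in time depending only on $H$ and $s$.

*Reduction to finitely many patterns.* Let $S$ be a truncated shape. Mark a vertex if its subtree belongs to a class of exactly $\theta$ isomorphic sibling subtrees. Obtain $S[n]$ by replacing, bottom-up, the subtree of every marked vertex by $n$ copies. Induction on the height gives

$$S[n]|_\theta=S,\qquad\text{and}\qquad T|_\theta=S\ \Longrightarrow\ T\preceq S[n]\text{ for all }n\ge|T|.$$

For the second claim, suppose $T$ has exactly $c$ parts with truncation $C$. If $c<\theta$, then $S[n]$ has $c$ parts $C[n]$. Otherwise it has $\theta n\ge c$ of them. In both cases they fold onto the $c$ parts of $T$.

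Consequently $\theta$ is safe iff each of the finitely many truncated shapes $S$ is solvable whenever some $S[n]$ is. It remains to decide whether some $S[n]$ is solvable.

*Deciding a pattern.* Let $r$ be the largest arity of a constraint, and let $w$ be a vertex of $S$ at depth $e\ge1$. We define a formula $\alpha_{w,n}(Z,Y)$ with $Z=(Z_1,\dots,Z_{e-1})$ and $Y=(Y_{e',j})_{1\le e'<e,\,j\le r}$. Its meaning is as follows. Give each ancestor of $w$ that is a variable the value $Z_{e'}$, where $e'$ is its depth. Then the variables in a copy of the subtree of $w$ in $S[n]$ can be assigned so that:

- all constraints in this subtree hold; and
- $Y_{e',j}$ is the union of the values of those variables in the subtree that occur in argument $j$ of the ancestor at depth $e'$.

This makes sense because every variable of a constraint is an ancestor or a descendant of it. With $c$ ranging over the children of $w$ in $S$, put

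$$\alpha_{w,n}:=\exists Z_e\,\exists(Y^c)_c\Big(\gamma_w\wedge\bigwedge_{c\text{ unmarked}}\alpha_{c,n}(ZZ_e,Y^c)\wedge\bigwedge_{c\text{ marked}}\alpha_{c,n}^{[n]}(ZZ_e,Y^c)\Big).$$

The formula $\gamma_w$ does not depend on $n$, and says two things.

- Each $Y_{e',j}$ is the union of the sets $Y^c_{e',j}$, together with $Z_e$ if $w$ is a variable in argument $j$ of its ancestor at depth $e'$.
- If $w$ is a constraint, then its formula holds. Its argument $j$ is the union of the sets $Y^c_{e,j}$ and of the values $Z_{e'}$ of the ancestors occurring in that argument.

Different child subtrees share no variables, and no edge joins them. So by induction $\alpha_{w,n}$ has the stated meaning. By Lemma 5 the sequence $(\alpha_{w,n})_n$ is increasing, and a limit can be computed bottom-up.

For vertices at depth $1$ these formulas are sentences. Their conjunction is true iff $S[n]$ is solvable, since subtrees at that depth are independent systems. The limit of the conjunction is thus true iff some $S[n]$ is solvable. This is decidable by Fact B. ∎

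**Corollary 8.** *CTL-SAT and LTL-SAT can be decided in time $f(k)\cdot|\varphi|$ for a computable $f$, where $k$ is the treedepth of $\varphi$.*

*Proof.* Make $\mathbb T$ a Kripke frame in which the successors of $u$ are the words $u0^j1$ with $j\ge0$. The part reachable from $\varepsilon$ is a tree in which every node has infinitely many children. Any finite model can be unravelled onto it, repeating successors as needed. So a CTL formula is satisfiable iff it holds at $\varepsilon$ under some valuation of this frame. On this frame every CTL operator is an MSO-definable operation on sets, by its fixed-point characterization.

For each gate $g$ introduce variables $X_g,\overline X_g$ and one constraint. The constraint says that $\overline X_g$ is the complement of $X_g$. With $g'$ ranging over the arguments of $g$, it also says:

- $X_g=\bigcup_{g'}X_{g'}$, if $g$ is a disjunction;
- $\overline X_g=\bigcup_{g'}\overline X_{g'}$, if $g$ is a conjunction;
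- $X_g$ is the result of applying $g$ to its one or two argument sets, if $g$ is a negation or a CTL operator;
- $\varepsilon\in X_g$, if $g$ is the output.

This union system is solvable iff $\varphi$ is satisfiable, and it uses MSO formulas from a fixed finite set. Its incidence graph is a subgraph of the graph of $\varphi$ with every vertex replaced by three adjacent twins. So it has treedepth at most $3k$, and Theorem 7 applies.

For LTL, use the frame in which $u0$ is the only successor of $u$. ∎

### Intractable Cases

All our lower bounds use one simulation. Let $M$ be an alternating machine with initial state $q_0$. Let $x$ be an input of length at most $n$, padded with blanks to $x_1\cdots x_n$. We use the following propositions:

- $\mathit{act}$, whose worlds are called *active*;
- one proposition for each state $q$ and each transition $\delta$;
- for $i\in[n]$, propositions $b_i$ and $b_i^+$, and $c_{i,a}$ for each tape symbol $a$.

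The intended meaning of $b_i$ is that cell $i$ lies left of the head, and of $b_i^+$ that it lies left of or under the head. Abbreviate $p_i:=b_i^+\wedge\neg b_i$ and $[\delta]\psi:=\mathsf{AX}(\mathit{act}\wedge\delta\to\psi)$. Let $\mathit{next}_{q,a}$ be the disjunction (for existential $q$) or conjunction (for universal $q$) of the formulas $\mathsf{EX}(\mathit{act}\wedge\delta)$, taken over the transitions $\delta$ available in $q$ on $a$.

Let $\mathit{cell}_i$ be the conjunction of the following formulas. They range over all $q$, $a$ and $\delta$, where $\delta$ enters state $q'$ and writes $a'$:

$$\begin{gathered}
b_i\to b_i^+,\qquad q\wedge p_i\wedge c_{i,a}\to\mathit{next}_{q,a},\\
[\delta]q',\qquad p_i\to[\delta]c_{i,a'},\qquad \neg p_i\wedge c_{i,a}\to[\delta]c_{i,a},\\
(b_i^+\to[\delta]b_i)\wedge(\neg b_i^+\to[\delta]\neg b_i)\quad\text{if }\delta\text{ moves right},\\
(b_i\to[\delta]b_i^+)\wedge(\neg b_i\to[\delta]\neg b_i^+)\quad\text{if }\delta\text{ moves left}.
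\end{gathered}$$

Put

$$\mathit{sim}(M,x,n):=\mathit{act}\wedge q_0\wedge\mathsf{AF}\neg\mathit{act}\wedge\bigwedge_i(\neg b_i\wedge c_{i,x_i})\wedge\mathsf{AG}\Big(\mathit{act}\to\Big(\bigvee_ip_i\Big)\wedge\bigwedge_i\mathit{cell}_i\Big).$$

In the formulas constructed below only propositions are shared.

For a world $w$ let $B(w)=\{i:w\models b_i\}$ and $B^+(w)=\{i:w\models b_i^+\}$. In a model of $\mathit{sim}$, every reachable active world has $B(w)\subsetneq B^+(w)$. We distinguish two kinds of models.

- A model is *exact* if $(B(w),B^+(w))$ has the form $([j-1],[j])$ at every reachable active world.
- A model is *coherent* if $B(w)=B(w')\iff B^+(w)=B^+(w')$ for any two worlds on a finite path of active worlds from the root.

Exact models are coherent.

An accepting tree within $n$ cells yields an exact model, which we call its *standard model*. The nodes of the tree are the active worlds. Each is labelled according to its configuration and to the transition that entered it. One further world, with no true propositions, is a successor of every world, including itself.

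**Lemma 9.** *Suppose $\mathit{sim}(M,x,n)$ has an exact model, or that $x$ is empty and it has a coherent model. Then $M$ accepts $x$ within $n$ cells.*

*Proof.* We build a computation tree and assign an active world to each node, so that branches follow paths from the root of the model. For a branch that has so far visited exactly the cells $1,\dots,r$, we maintain a chain $\emptyset=C_0\subsetneq\dots\subsetneq C_r\subseteq[n]$ with three properties.

1. Whenever the head was at cell $j$, the assigned world had $(B,B^+)=(C_{j-1},C_j)$.
2. The current world satisfies the current state. It satisfies $c_{i,a}$ whenever $i\in C_j\setminus C_{j-1}$ and cell $j$ contains $a$.
3. The current world satisfies $c_{i,x_i}$ for all $i\notin C_r$.

When a cell $j$ is visited for the first time, including cell $1$ at the root, define $C_j$ as the set $B^+$ of the assigned world. Every $i\in C_j\setminus C_{j-1}$ then has $x_i=x_j$, as property 2 requires. Indeed, in an exact model $C_j=[j]$ by induction, and for empty $x$ all symbols are blank.

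Suppose the head is at cell $j$ and reads $a$ in state $q$. The indices $i$ satisfying $p_i$ form the nonempty set $C_j\setminus C_{j-1}$, so $\mathit{next}_{q,a}$ holds. It provides an active successor $w'$ labelled $\delta$ for one or for all available transitions $\delta$, as required. The second line of $\mathit{cell}_i$ updates the state and the tape. For property 1 there are two cases.

- If $\delta$ moves right, then $B(w')=C_j$. If $j=r$, we define $C_{r+1}$ as above. If $j<r$, coherence with an earlier visit to cell $j+1$ gives $B^+(w')=C_{j+1}$.
- If $\delta$ moves left, then $B^+(w')=C_{j-1}$. This set is nonempty, so $j>1$. Coherence with an earlier visit to cell $j-1$ gives $B(w')=C_{j-2}$.

The chain forces $r\le n$. The tree is finitely branching, and $\mathsf{AF}\neg\mathit{act}$ excludes infinite branches. So it is finite, and hence an accepting tree. ∎

By Fact A, fix an alternating machine $M$ that accepts an EXPTIME-complete language within a polynomial number $n=n(|x|)$ of cells. Put

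$$\varphi_x:=\mathit{sim}(M,x,n)\wedge\mathsf{AG}\Big(\mathit{act}\to b_1^+\wedge\bigwedge_{i<n}(b_i\leftrightarrow b_{i+1}^+)\Big).$$

At a reachable active world, $b_{i+1}$ implies $b_{i+1}^+$ and hence $b_i$. So $B=[j-1]$ for some $j\le n$, and then $B^+=[j]$. Thus every model of $\varphi_x$ is exact. Standard models satisfy $\varphi_x$. By Lemma 9, $\varphi_x$ is satisfiable iff $M$ accepts $x$.

**Lemma 10.** *Let $\kappa$ be robust. CTL-SAT is solvable in polynomial time on every class of bounded $\kappa$ if and only if every graph class of bounded $\kappa$ has bounded treedepth.*

*Proof.* One direction follows from Corollary 8. For the other, let $\kappa$ be bounded on a class of unbounded treedepth. Taking subgraphs, $\kappa$ is bounded on all paths.

Remove from $\varphi_x$ the propositions without an index and all gates outside the scope of an index, including the large conjunctions and disjunctions themselves. These are $O(1)$ gates. The rest splits into $n$ blocks of size $O(1)$, one for each index. Edges run only inside a block or between consecutive blocks.

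So the graph of $\varphi_x$ is a subgraph of one obtained from a path by doubling all vertices $O(1)$ times and adding $O(1)$ universal vertices. Hence $\kappa$ is bounded on the formulas $\varphi_x$. Their satisfiability is EXPTIME-hard, and $\mathrm P\ne\mathrm{EXPTIME}$. ∎

**Lemma 11.** *CTL-SAT is EXPTIME-hard on formulas of treedepth $O(\log^*|\varphi|)$. Hence it cannot be decided in time $f(k)\cdot|\varphi|^{O(1)}$ for an elementary $f$.*

*Proof.* Let $z_0,\dots,z_N$ be the propositions of $\varphi_x$ other than $\mathit{act}$. Let $\mathrm{bits}(j)$ be the set of positions of ones in the binary expansion of $j$, counted from $0$. With a new proposition $\mathit{num}$, define recursively

$$\nu_j:=\bigwedge_{l\in\mathrm{bits}(j)}\mathsf{EX}(\mathit{num}\wedge\nu_l)\ \wedge\ \mathsf{AX}\Big(\mathit{num}\to\bigvee_{l\in\mathrm{bits}(j)}\nu_l\Big).$$

Every $l\in\mathrm{bits}(j)$ is at most $\log_2j$. So the formulas $\nu_j$ with $j\le N$ have nesting depth $O(\log^*N)$ and size polynomial in $N$.

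Obtain $\varphi'_x$ by substituting $\mathsf{EX}(\mathit{num}\wedge\nu_j)$ for each occurrence of $z_j$. Deleting its two propositions leaves a tree of height $O(\log^*N)$, which gives the treedepth bound.

If $\varphi'_x$ is satisfiable then so is $\varphi_x$, since $\varphi'_x$ is a substitution instance of it. Conversely, let $\varphi_x$ be satisfiable and take a standard model. Add worlds $u_0,\dots,u_N$ satisfying only $\mathit{num}$. The successors of $u_j$ are the sink and the worlds $u_l$ with $l\in\mathrm{bits}(j)$. Induction on $j'$ shows that $u_j\models\nu_{j'}$ iff $j=j'$.

Now add an edge from an active world to $u_j$ exactly when that world satisfies $z_j$. The model still satisfies $\varphi_x$, and $z_j$ agrees with its substitute at all active worlds. The truth of $\varphi_x$ depends on $z_j$ only at active worlds, so $\varphi'_x$ holds.

For elementary $f$ we have $f(O(\log^*N))=O(N)$. The stated running time would therefore give $\mathrm P=\mathrm{EXPTIME}$. ∎

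Finally we turn to CTL\*. Here Lemma 6 still applies, but the translation of Corollary 8 does not, because a gate may now describe a set of paths.

**Lemma 12.** *For every fixed $k$, some algorithm decides CTL\*-SAT in linear time on formulas of treedepth at most $k$.*

*Proof.* Label each gate by its type and by whether it is the output, forgetting the names of propositions. Label edges by argument position, using a single label for all arguments of a conjunction or disjunction. Consider shapes for the height $2^k$.

Let $S\preceq T$ via $\pi$, where both are shapes of formulas. In a model of $S$, interpret each proposition $p$ of $T$ like $\pi(p)$. By $(*)$ and induction over the formula, each gate of $T$ holds at the same worlds, or on the same paths, as its image. So $T$ is satisfiable.

Let $\mathcal U$ be the upward closure of the shapes of satisfiable formulas, and take $\theta$ from Lemma 6. A formula with shape $T$ is satisfiable iff $T\in\mathcal U$, that is, iff $T|_\theta\in\mathcal U$. The algorithm has $\theta$ and the finitely many truncated members of $\mathcal U$ built in. ∎

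**Lemma 13.** *No algorithm for CTL\*-SAT runs in polynomial time on every class of bounded treedepth.*

*Proof.* Put $\mathit{last}(p):=\mathit{act}\ \mathsf U\ (\mathit{act}\wedge p\wedge\mathsf X\neg\mathit{act})$. Suppose a path begins with active worlds $w,\dots,w'$ followed by an inactive one. Then it satisfies $\mathit{last}(p)$ iff $w'\models p$. For an arbitrary alternating machine $M$, let $\psi_{M,n}$ be the conjunction of $\mathit{sim}(M,\varepsilon,n)$ with

$$\mathsf{AG}\Big(\mathit{act}\to\mathsf{EX}\neg\mathit{act}\wedge\mathsf A\Big[\Big(\bigwedge_i\big(b_i\leftrightarrow\mathit{last}(b_i)\big)\Big)\leftrightarrow\Big(\bigwedge_i\big(b_i^+\leftrightarrow\mathit{last}(b_i^+)\big)\Big)\Big]\Big).$$

In a model of this formula, every finite path of reachable active worlds can be continued by an inactive world. So the model is coherent. Standard models satisfy the formula. By Lemma 9,

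$$\psi_{M,n}\text{ is satisfiable}\iff M\text{ accepts the empty word within }n\text{ cells}.$$

The formula can be built in time polynomial in $|M|+n$. It decomposes into blocks as in Lemma 10, but now no edge joins two different blocks. So its treedepth is bounded in terms of $M$ alone.

Suppose an algorithm $\mathbb A$ for CTL\*-SAT runs in polynomial time on every class of bounded treedepth. Encode alternating machines so that every word is a code and every machine has arbitrarily long codes. Let $M_y$ be the machine that writes $y$ on the empty tape and then runs the machine coded by $y$ on it.

Define a deterministic machine $D$. On input $y$, for $s=|y|+1,|y|+2,\dots$, it spends at most $2^s$ steps on building $\psi_{M_y,s^2}$ and running $\mathbb A$ on it. It stops at the first $s=s(y)$ for which this finishes, and accepts iff the answer is "unsatisfiable". Such an $s$ exists, because for fixed $y$ these formulas have bounded treedepth and size polynomial in $s$. The running time of $D$ is $2^{O(s(y))}$.

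By Fact A, some alternating machine $D'$ has the same language as $D$ and accepts each of its words $y$ within $O(s(y))$ cells. Let $y$ be a code of $D'$ so long that this bound is at most $s(y)^2$.

- If $D$ accepts $y$, then $M_y$ accepts the empty word within $s(y)^2$ cells. So $\psi_{M_y,s(y)^2}$ is satisfiable, and $D$ rejects $y$.
- If $D$ rejects $y$, then $\psi_{M_y,s(y)^2}$ is satisfiable. So $D'$ accepts $y$, and hence $D$ accepts $y$.

Both cases are contradictory. ∎

## 4 Conclusion

For formulas with unbounded fan-in, satisfiability of full CTL and of LTL is fixed-parameter tractable in treedepth. For CTL no robust graph parameter does better, and the dependence on the parameter is necessarily non-elementary.

CTL\* falls on the other side. Each class of bounded treedepth has a linear-time algorithm, yet these algorithms cannot be combined even into an XP algorithm. We know of no earlier unconditional separation of this kind for a problem that was not constructed for the purpose.

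Theorems 2 and 7 do not mention temporal logic. They apply to any logic with finitely many operators, provided these are MSO-definable operations on sets of nodes and satisfiability can be tested on the tree.

Our algorithm is a classification result and is not practical. We have shown that the function $f$ of Corollary 8 is computable and, for CTL, not elementary, but we have no explicit upper bound on it. A second open question is the modal $\mu$-calculus. Its fixed points can run through unboundedly many components, so Theorem 7 does not apply to it directly.
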